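# The Cost of an Inexact Incumbent in the Bounded Knapsack Problem with Setups

Claude

*Autonomous unpublished manuscript*

**Abstract**

The branch and bound algorithm of Sural, Van Wassenhove and Potts searches depth first, in order of contribution, starting from a heuristic solution. We determine how its effort depends on the error $\Delta$ of that solution. For $n$ items with independent real data uniform on $[0,1]$, and a random capacity proportional to $n$, the number of backtracks is with high probability $n^{5/2+o(1)}(1+n\Delta)$ for all bounded $\Delta$. With the algorithm's own heuristic it is $n^{3+o(1)}$. The same linear law, with exponent $5/2$ or $3$, holds when one item parameter is constant (for constant upper bounds, under a restriction on the capacity). When two are constant, the problem is solvable in linear time, but the algorithm needs at least $\exp(n^{1/2-o(1)})$ steps.

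**Keywords:** knapsack, branch and bound, depth-first search, probabilistic analysis

## 1 Introduction

In the bounded knapsack problem with setups, item $i$ earns $c_i$ per unit packed, is available in quantity $m_i$, and uses $a_i$ additional units of capacity if it is packed at all. We consider real data and real quantities:

$$
\begin{aligned}
(P)\qquad &\text{Maximize } \sum_{i=1}^n c_ix_i\\
&\text{subject to } \sum_{i=1}^n (x_i+a_iy_i)\le b,\\
&\qquad 0\le x_i\le m_iy_i,\quad y_i\in\{0,1\},\qquad i=1,\dots,n.
\end{aligned}
$$

Sural, Van Wassenhove and Potts [12] show that the integer version of $P$ remains NP-hard when one of the three parameters is common to all items, and is solvable in linear time when two are. They also test a heuristic, followed by a depth-first search, on random instances. Their search has an unusual feature. To ensure that only the last item is partly packed, it branches in order of contribution, although its bounds rank the items by profit per unit of weight. It therefore begins by inserting items that the LP relaxation rejects, and only the incumbent tells it when to stop. This raises the question of how much a good initial incumbent is worth.

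Existing analyses do not answer this question. Lueker [9] proves that the random 0-1 knapsack problem has integrality gap $O(\log^2 n/n)$. Goldberg and Marchetti-Spaccamela [6] deduce a polynomial algorithm by counting sets of small reduced cost. Dey, Dubey and Molinaro [5] obtain polynomial branch and bound trees for random binary programs with a fixed number of constraints, and Borst et al. [2, 3] extend this to other distributions. These tree bounds use best-bound node selection, for which the initial incumbent is irrelevant. Their counting argument allows $n^{O(1)}\exp(O(\sqrt{nG}))$ nodes within $G$ of the LP value. For depth-first search it has to be applied with $G$ at least the initial error, and the result is superpolynomial once that error is much larger than $\log^2n/n$. Depth-first search can indeed behave badly; see Ibaraki [8] and Borst et al. [1]. Smith [11] and Zhang and Korf [13] analyze search strategies on abstract random trees, whose independence assumptions do not hold for knapsack trees.

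In this paper, we show that the effort of the algorithm of [12] on uniform random instances is *linear* in the initial error, with upper and lower bounds that agree up to a factor $n^{o(1)}$. We know of no earlier result of this kind for a random integer program. We also find that the algorithm reverses the boundary drawn in [12]. It is polynomial on random instances of the three NP-hard special cases, with a capacity restriction in one of them, and superpolynomial on random instances of the three easy cases.

Section 2 describes the algorithm and the instances. Section 3 analyzes the subproblems met in the search, and Section 4 proves the linear law. The heuristic and the easy cases are treated in Section 5. Section 6 concludes.

## 2 The algorithm and the random instances

**Algorithm**

Let $w_i=a_i+m_i$, $p_i=c_im_i$ and $q_i=p_i/w_i$ be the *weight*, *profit* and *ratio* of item $i$. Number the items so that $c_1\ge\dots\ge c_n$. A *node* is a vector $y\in\{0,1\}^k$ with $\sum_{i\le k}w_iy_i\le b$. It packs or omits each of the first $k$ items in full and leaves the others *free*.

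Let $z(y)$ and $u(y)$ be the optimal value and the LP value of this subproblem, including the profit of the fixed items. The LP packs free items in order of ratio until the *critical item* fills the knapsack. Let $u_0(y)$ be the LP value after deletion of the critical item. We allow any valid upper bound between $u_0(y)$ and $u(y)$, which covers both bounds of [12].

A *forward move* inserts consecutive items in full as long as they fit. The first item that does not fit is inserted in part if its setup fits, which completes a solution. Otherwise it is set to zero, together with any immediately following items whose setups do not fit. A *backtrack* removes the last inserted item and sets it to zero.

A bound is computed only after zeros have been set. If it exceeds the incumbent value, the node is *live* and a new forward move starts there; otherwise the algorithm backtracks. Thus every insertion is undone by one backtrack. The initial incumbent value is $z_0=z^*-\Delta$, where $z^*$ is the optimum.

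Each subproblem has an optimal solution in which only the last inserted item can be partial ([12], Theorem 4 and Corollary 1; the exchange argument applies to real quantities). A solution in the tree *precedes* $y$ if, for some $j$ with $y_j=0$, it agrees with $y$ before $j$ and inserts $j$. Since fathoming never discards an improving solution, *the incumbent value on arrival at $y$ is the maximum of $z_0$ and the values of the solutions that precede $y$.*

**Instances**

Items are independent. In class $U$, the parameters $a,c,m$ are independent and uniform on $[0,1]$. In classes $E_a$, $E_c$ and $E_m$, the indicated parameter is replaced by a constant in $(0,1]$.

We fix $\theta\in(0,\mathbb Ew)$ and draw $b$ uniformly from $[\theta n,\theta n+\sqrt n]$, independently of the items. Class $U$ with $\theta=1/2$ is a continuous counterpart of the uncorrelated test class of [12]. Define $\lambda_0$ by $\mathbb E[w\,1_{q>\lambda_0}]=\theta$. **In class $E_m$ we assume throughout that $\theta<(3m+1)/(6m+6)$**, which is equivalent to $\lambda_0>m/(1+m)$. Put

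$$\beta=\tfrac12\ \text{ in } U \text{ and } E_m,\qquad \beta=1\ \text{ in } E_a\text{ and }E_c .$$

Each item has a uniform *key*, and the search takes items in increasing order of key. The key is $1-c$, except in $E_c$, where it is an independent label representing the input order. The supremum $t^*$ of the keys compatible with $q=\lambda_0$ is $1-\lambda_0$ in $U$ and $E_m$, $1-\lambda_0(1+a)$ in $E_a$, and $1$ in $E_c$.

For a multiplier $\mu$, let $s=p-\mu w$. An item is *positive* or *negative* according to the sign of $s$, and its *cost* is $d=|s|$. The letter $C$ denotes positive constants, which may change from line to line.

**Lemma 1** *The following hold for $\mu$ near $\lambda_0$.*

*(a) The density of $s$ tends to a limit $\rho>0$ as $(s,\mu)\to(0,\lambda_0)$. The density of $q$ is bounded near $\lambda_0$.*

*(b) Given any sufficiently small key, the density of $s$ is at most $C$ everywhere and at least $1/C$ on $[-1/C,0]$.*

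*(c) For each $\varepsilon>0$ there are disjoint closed intervals $I_1<I_2<I_3$ in $(0,t^*)$ with these properties.*

- *On keys in $I_1$, the density of $(s,w)$ is bounded near $s=0$. As $(s,\mu)\to(0,\lambda_0)$, it converges for almost every $w$ to a function of integral at least $(1-\varepsilon)\rho$.*
- *An item is negative with key in $I_2$ with probability at least $1/C$.*
- *On keys in $I_3$, the density of $(q,w)$ lies between $1/C$ and $C$ on a rectangle $[\lambda_0-1/C,\lambda_0+1/C]\times[w',w'']$ with $0<w'<w''$.*

*Proof.* We have $s=Y-\mu a$ with $Y=(c-\mu)m$. If $a$ is random, the density of $s$ is $\Pr(s\le Y\le s+\mu)/\mu$, where $Y$ has no atoms. In $E_a$ it is $\ln((1-\mu)/(s+\mu a))$ near zero. This gives $\rho$.

Given the key, $s$ is uniform in $E_a$ and $E_m$. For small keys its range has zero in the interior, by the assumption on $\theta$ in the case of $E_m$. In $U$ and $E_c$, for small keys, the density is at most $1/\mu$. It is at least $1/2$ on $[-\mu/2,0]$, as one sees by restricting to $m\le\mu/2$. This proves (b).

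Now restrict the key to an interval on which $c$ is bounded away from zero. In $U$ and $E_c$, the density of $(p,w)$ is the integral over the key of $c^{-1}1\{p/c\in[0,1],\,w-p/c\in[0,1]\}$. In $E_a$ and $E_m$, it is $1/m$ times the indicator of the admissible range. In each case it is bounded near the ray $p=\lambda_0w$ and continuous at all but finitely many points of that ray. It is positive at some point of continuity if the interval lies in $(0,t^*)$.

For the interval $[0,t^*]$, the integral of this density along the ray, with respect to $w$, is $\rho$. Taking $I_1$ to be nearly all of $(0,t^*)$ gives (c). Since $c\ge q$, the same formulas bound the density of $q$. ∎

Fix a small $\varepsilon>0$. Items with keys in $I_1$ are *main items*. Items with keys in $I_3$ that lie in the rectangle are *pool items*.

## 3 Analysis of the subproblems

Fix a bound $\Delta_0$ on the initial error, and put

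$$\ell=\ln n,\quad D=\ell^{0.03},\quad M=\ell^{1.1},\quad \Gamma=\frac{\ell^{2.3}}{n},\quad g=\frac{3\beta^2\ell^2}{2\pi^2\rho n},\quad \eta=n^{-\beta}.$$

Implied constants may depend on the class, $\theta$, $\varepsilon$ and $\Delta_0$.

The *prefix* consists of the items with keys at most $\ell^{-1/2}$. A *stem* is a node that fixes exactly the prefix. Choose $n_j=2^jn_0$, with $D^3\le n_0<2D^3$, so that $n_J=n\ell^{-1/2}$ for some $J$. *Block* $0$ has keys in $[0,n_0/n]$, and block $j\ge 1$ has keys in $(n_{j-1}/n,n_j/n]$.

The *reference choice* at $\mu$ packs exactly the positive items. A *deviation* is a position at which a node departs from this choice. Write $d(S)$ for the total cost of a set $S$. Its *signed weight* $\sigma(S)$ is the weight of its negative items minus that of its positive items. For a node $y$ of depth $k$, define

$$L_\mu(y)=\mu b+\sum_{i\le k}s_iy_i+\sum_{i>k}s_i^+,\qquad h_\mu(y)=b-\sum_{i\le k}w_iy_i-\sum_{i>k,\ s_i>0}w_i .$$

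Then $u(y)\le L_\mu(y)$, and each deviation lowers $L_\mu$ by its cost. A solution of the subproblem with unused capacity $R$ has value

$$L_\mu(y)-\mu R-\sum_{i>k}\big[s_i^+-(c_i-\mu)x_i+\mu a_iy_i\big],\tag{1}$$

and every bracket is nonnegative.

**Choice of multipliers**

Let $\mu(y)$ be the ratio of the critical item of $y$, rounded down to a multiple of $1/n$. Let $\lambda$ be its value at the root. We use only multipliers in

$$\mathcal M=\{\mu\in\mathbb Z/n:\ |\mu-\lambda|\le\ell^3/n\}.$$

Consider an event determined by the items and a fixed $\mu$. We call it *almost certain* if it fails with probability at most $\exp(-\ell^{\gamma})$ for some $\gamma>0$, uniformly for $|\mu-\lambda_0|\le2\ell/\sqrt n$. We write "w.h.p." for "with probability tending to one".

**Lemma 2** *W.h.p., $\lambda$ belongs to $\Lambda=\{\mu\in\mathbb Z/n:|\mu-\lambda_0|\le\ell/\sqrt n\}$. Any almost certain event holds w.h.p. for all $\mu\in\mathcal M$.*

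*Proof.* The first claim follows from Lemma 1(c) and Hoeffding's inequality. W.h.p., for every $\mu\in\Lambda$, the items with ratios in $[\mu,\mu+1/n)$ weigh $O(\ell)$. Given such items, $\Pr(\lambda=\mu)=O(\ell/\sqrt n)$, because $b$ is independent of them. Summing over the $O(\ell\sqrt n)$ candidates for $\lambda$, and over the $O(\ell^3)$ multipliers near each, gives failure probability $o(1)+O(\ell^5\exp(-\ell^\gamma))$. ∎

By Chernoff's inequality, a binomial count of mean $\nu$ is almost certainly within $\nu\ell^{-0.01}+D$ of $\nu$. Applying this to $\ell^{O(1)}$ counts and using Lemma 1, we find that the following are almost certain.

- **(R1)** For a suitable $C$, every interval of length $CD/n$ within $\ell^3/n$ of $\mu$ contains $O(D)$ ratios, including those of pool items of total weight at least $D$. There are $\Omega(n)$ positive pool items and $\Omega(n)$ negative items with keys in $I_2$.
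- **(R2)** For $1\le i\le\ell^3$, the $(i+\lceil2D\rceil)$th cheapest item costs at least $(1-o(1))i/(2\rho n)$. The $i$th cheapest main item of either sign costs at most $(1+2\varepsilon)(i+2D)/(\rho n)$. The $i$th cheapest pool item of either sign costs $O((i+D)/n)$.
- **(R3)** For $D\le i\le\ell^2$, blocks $0,\dots,j$ contain $O(i)$ items of cost at most $i/n_j$. If also $i\le n_j/C$, block $j$ contains at least $i$ negative items of cost $O(i/n_j)$.

One further property is almost certain.

- **(R4)** Every interval of length $2\Gamma$ contains at most $\ell^2$ costs of prefix items.

Here $O(n)$ counts suffice. Each has mean $O(\ell^{1.8})$ and exceeds $\ell^2$ with probability $e^{-\Omega(\ell^2)}$.

From now on we assume that every almost certain event we establish holds for all $\mu\in\mathcal M$. Call a node *central* if all pool items are free and $|h_\lambda(y)|\le\ell^2$. By (R1), the root has $h_\lambda=O(D)$ and is central.

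**Lemma 3** *Let $y$ be central, let $\mu\in\mathcal M$, and put $h=|h_\mu(y)|+D$. Then $\mu(y)\in\mathcal M$, $h_{\mu(y)}(y)=O(D)$, and*

$$|\mu(y)-\mu|=O(h/n),\qquad u(y)\ge L_\mu(y)-O(h^2/n),\qquad u_0(y)\ge u(y)-O(D/n).$$

*Proof.* The LP solution arises from the reference choice on the free items by adding or removing weight $|h_\mu(y)|$ in order of ratio. By (R1), this moves the ratio by $O(h/n)$, so each unit of weight loses $O(h/n)$. Taking $\mu=\lambda$ shows that $\mu(y)\in\mathcal M$.

The free items with ratios between $\mu(y)$ and the critical ratio weigh $O(D)$. Finally, the at most two units of capacity released by deleting the critical item can be filled at a ratio smaller by only $O(D/n)$. ∎

**Sets of small cost**

As in [6], we count cheap sets by their ranks in order of cost. We use the theorem of Hardy and Ramanujan [7] that the number of partitions of $N$ into distinct parts is asymptotic to $e^{\pi\sqrt{N/3}}/(4\cdot3^{1/4}N^{3/4})$.

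**Lemma 4** *There is a function $H=o(\ell)$, with $H\ge\ell^{2/3}$, such that the following are almost certain for each fixed $\gamma>0$.*

*(a) At most $n^{\beta\sqrt\gamma+o(1)}$ sets of items cost at most $\gamma g$.*

*(b) If $\gamma\le1$, at least $\frac12n^{\beta\sqrt\gamma}e^{-\sqrt\ell}$ sets of main items cost at most $(1+3\varepsilon)\gamma g$ and have signed weights in $[-H,H]$, pairwise more than $\eta$ apart.*

*Proof.* Put $N=\rho ng/2$, so that $2\pi\sqrt{N/3}=\beta\ell$. By (R2), after the $\lceil2D\rceil$ cheapest items are ignored, the ranks of the items in a set of cost at most $\gamma g$ sum to at most $(4+o(1))\gamma N$. This gives (a).

For (b), take the partitions of $\lfloor\gamma N\rfloor$ into distinct parts that have the most frequent number of parts, which is $O(\ell)$. Use one such partition to select positive main items by rank, and another to select negative main items. This yields $n^{\beta\sqrt\gamma}\ell^{-O(1)}$ sets, and (R2) gives the bound on their costs. Keep $\lceil n^{\beta\sqrt\gamma}e^{-\sqrt\ell}\rceil$ of them.

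Condition on all $s_i$ and on which items are main or pool items. The weights in the selected sets are independent and have bounded densities. By Lemma 1(c), their means are within $o(1)$ of a common value. Hence $\mathbb E\sigma(S)=o(\ell)$. For a suitable $H$, Hoeffding's inequality gives $|\sigma(S)|\le H$ except with probability $e^{-\Omega(\ell^{1/3})}$.

For $S\ne S'$, the difference $\sigma(S)-\sigma(S')$ has bounded density. So $\sigma(S)$ is within $\eta$ of another selected signed weight with probability $O(e^{-\sqrt\ell})$. By Markov's inequality, almost certainly at most half of the sets have to be discarded. ∎

**Optimal values of subproblems**

The next two lemmas show that a typical subproblem falls short of its LP value by about $g$. The doubling step in the first proof is adapted from Lueker [10].

**Lemma 5** *W.h.p., for all $\mu\in\mathcal M$, every stem $v$ with $|h_\mu(v)|\le\ell^{0.1}$ satisfies $z(v)\ge L_\mu(v)-(1+4\varepsilon)g$.*

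*Proof.* Fix $\mu$ and condition as in Lemma 4. We show that, almost certainly, every point of $[-H,H]$ is within $\eta$ of $\sigma(S)$ for a set $S$ of main and pool items of cost at most $(1+3\varepsilon+o(1))g$.

Let $\omega=(w''-w')/2$. Take the points within $\eta/2$ of the signed weights in Lemma 4(b), with $\gamma=1$. They have measure at least $e^{-\sqrt\ell}/2$. So they cover a subset $A$ of relative measure $\phi\ge e^{-2\sqrt\ell}$ in some interval $I\subset[-H-2,H+2]$ of length $\omega$.

Put $T=\lceil\sqrt{\ell H}\rceil$, so that $T\ge\ell^{5/6}$, $H=o(T)$ and $T=o(\ell)$. Pair the $T$ cheapest positive pool items with the $T$ cheapest negative ones. Their total cost is $O(T^2/n)=o(g)$.

The signed weight of a pair has density at least $1/C$ on $[-\omega,\omega]$, so its law is a mixture with a uniform component. Almost certainly $\Omega(T)$ pairs come from that component. We thus have three groups of $\Omega(T)$ independent variables $\xi$, uniform on $[-\omega,\omega]$.

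*First group.* For each $\xi$, replace $A$ by $(A\cup(A+\xi))\cap I$. The new relative measure $\phi'$ satisfies $\phi\le\phi'\le2\phi$ and $\mathbb E(\phi'-\phi)=\phi(1-\phi)/2$. Therefore

$$\mathbb E\left(\frac1{\phi'}-1\right)\le\frac1\phi-1-\frac{\mathbb E(\phi'-\phi)}{2\phi^2}=\frac34\left(\frac1\phi-1\right).$$

After the first group, almost certainly $1-\phi\le e^{-\sqrt\ell}$.

*Second group.* Condition on the quarter of $[-\omega,\omega]$ in which each variable lies. Almost certainly each quarter contains $\Omega(T)$ of them. For any $x\in I$, one of the two middle quarters guarantees $x-\xi\in I$. For a variable in that quarter, $x-\xi\notin A$ has probability at most $2e^{-\sqrt\ell}$. All these variables fail with probability $e^{-\Omega(T\sqrt\ell)}\le n^{-3}$. A union bound over a grid of spacing $\eta$ shows that every point of $I$ is within $\eta$ of an attainable signed weight.

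*Third group.* The partial sums of the positive variables, and those of the negative ones, have steps of at most $\omega$ and almost certainly reach $\pm\Omega(T)$. The corresponding translates of $I$ cover $[-H,H]$. This proves the claim.

Now complete $v$ by the reference choice, and reverse that choice on $S$. If $\beta=1$, choose $\sigma(S)\in[h_\mu(v)-2\eta,h_\mu(v)]$. The unused capacity then loses only $O(1/n)$ in (1).

If $\beta=1/2$, choose $\sigma(S)\in[h_\mu(v),h_\mu(v)+2\eta]$. Let $m_0=1/2$ in $U$ and $m_0=m$ in $E_m$. Almost certainly some item has

$$m\ge m_0,\qquad \ell n^{-1/2}\le c-\mu\le2\ell n^{-1/2},\qquad a\le m_0\ell n^{-1/2},$$

since the expected number of such items is $\Theta(\ell^2)$. This item is positive. Its key is $t^*+o(1)$, so it is neither in the prefix nor in $S$. Reducing its quantity by at most $2\eta$ removes the overflow and loses only $O(\ell/n)$ in (1). ∎

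Call a central node $y$ *hard* if $z(y)\le L_{\mu(y)}(y)-(1-\varepsilon)g$.

**Lemma 6** *Let $y$ be a node determined by the items and $\lambda$. Outside a single event of probability $o(1)$, not depending on the choice of $y$, the probability that $y$ is central but not hard is at most $n^{-\varepsilon/5}$.*

*Proof.* Let $\zeta=n^{\beta-1}e^{-\sqrt\ell}$. For any constant $C$, almost certainly no item has both $|c-\mu|<\zeta$ and $a\le C\zeta$. In $E_a$ and $E_c$ such an item is impossible for large $n$. In the other classes the expected number is $O(n\zeta^2)=O(e^{-2\sqrt\ell})$.

Suppose that $y$ is not hard, and let $\mu=\mu(y)$. Take an optimal solution of its subproblem with at most one partial item $e$. By (1), the unused capacity is $O(g)$ and the bracket of $e$ is at most $g$. That bracket is at least $\mu a_e-|c_e-\mu|$, so $|c_e-\mu|\ge\zeta$.

If $c_e>\mu$, the bracket equals $\max\{-s_e,0\}+(c_e-\mu)(m_e-x_e)$, and we raise $x_e$ to $m_e$. Otherwise it equals $(\mu-c_e)x_e+\mu a_e$, and we remove $e$. In both cases the bracket does not increase, and the weight changes by $O(g/\zeta)$.

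Consequently, $b$ is within $n^{-\beta+o(1)}$ of the weight of a 0-1 completion of $y$ whose deviations on the free items cost at most $(1-\varepsilon)g$. Given the items and a candidate for $\lambda$, Lemma 4(a) allows $n^{\beta\sqrt{1-\varepsilon}+o(1)}$ such weights over all $\mu\in\mathcal M$. The density of $b$ is $n^{-1/2}$, and there are $O(\ell\sqrt n)$ candidates. The total probability is at most $n^{\beta\sqrt{1-\varepsilon}-\beta+o(1)}\le n^{-\varepsilon/5}$. ∎

## 4 The number of backtracks

**Theorem 1** *Consider class $U$, $E_a$, $E_c$ or $E_m$, with the assumptions of Section 2, and fix $\delta,\Delta_0>0$. W.h.p., simultaneously for all $\Delta\in[0,\Delta_0]$, the number $B$ of backtracks satisfies*

$$n^{2+\beta-\delta}(1+n\Delta)\le B\le n^{2+\beta+\delta}(1+n\Delta).$$

*The number of forward moves satisfies the same bounds divided by $n$.*

The reason for linearity is as follows. Suppose that the search can afford deviations of total cost $G$ and meets a negative item of cost $d<G$. It first inserts the item and continues with allowance $G-d$. On its return it has found a solution that loses little more than $d$, so the other branch has an allowance of only about $d$. The allowance is thus divided between the branches. The proof makes this precise on the prefix.

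Unless another multiplier is named, costs and deviations in this section refer to $\lambda$. Let $L$ be the value of $L_\lambda$ at the root. A stem $v$ with at most $M+1$ deviations has $h_\lambda(v)=O(M)$. Lemmas 3 and 5, used with $\mu=\mu(v)$, give

$$z(v)\ge u(v)-2g\ge L_\lambda(v)-\Gamma.\tag{2}$$

In particular, $z^*\ge L-\Gamma$.

Let $v$ be a stem with deviation set $X$. For a position $j$ with $v_j=0$, let $\kappa_j$ be the total cost of the deviations of $(v_1,\dots,v_{j-1},1)$. We call $v$ *admissible* if $d(X)\le\Delta_0+1$ and

$$d(X)\le\kappa_j+\Gamma\tag{3}$$

for every zero position $j$ preceded by at most $M$ deviations.

**Lemma 7** *An admissible stem has at most $M$ deviations. In each block $j$ it omits a negative item of cost at most $\ell/n_j$. The number of admissible stems with $d(X)\le G$ is at most $(1+G/\Gamma)n^{o(1)}$.*

*Proof.* By (R3), a subset of blocks $0,\dots,j$ of cost at most $G'$ has size

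$$O\big(D+\sqrt{n_jG'}\big),\tag{4}$$

provided that $n_jG'\le\ell^3$. Put $\nu_j=D^2+D\sqrt{n_j\Gamma}$. Then $\nu_j=o(n_j)$, $\nu_j=O(\ell^{0.93})$, and $\sum_j\nu_j=O(\ell^{1.06})\le M$.

We show by induction that block $j$ contains at most $\nu_j$ deviations. For block $0$, (4) gives $O(D^{3/2})\le\nu_0$. Suppose that the claim holds through block $j$. By (R3), this block has more than $\nu_j$ negative items of cost $O(\nu_j/n_j)$, so $v$ omits one of them.

Applying (3) at that item shows that all later deviations together cost $O(\nu_j/n_j)+\Gamma$. By (4), block $j+1$ contains $O(D+\sqrt{\nu_j+n_j\Gamma})\le\nu_{j+1}$ deviations. This proves the first two assertions. It also shows that (3) holds at every zero position.

Now consider the admissible stems whose costs lie in a given interval of length $\Gamma$. Let $v$ be the last of them in search order, and let $v'$ be another, with deviation set $X'$. At their first difference $j$ we have $v_j=0$ and $v'_j=1$. Hence

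$$d(X)-\Gamma\le\kappa_j\le d(X')\le d(X)+\Gamma.$$

If $j$ is positive, then $j\in X$, which leaves at most $M$ choices. If $j$ is negative, then $\kappa_j=d(X\cap[1,j))+d_j$. The first term takes at most $M+1$ values, so (R4) leaves at most $(M+1)\ell^2$ choices.

The deviations of $v'$ after $j$ cost $d(X')-\kappa_j\le2\Gamma$. By (R3) and (4), they are $O(\ell^{0.9})$ items chosen from $O(\ell^{1.8})$. This gives $\exp(O(\ell^{0.9}\ln\ell))=n^{o(1)}$ possibilities. Summing over intervals proves the last assertion. ∎

*Proof of Theorem 1.* A forward move inserts at most $n$ items. It therefore suffices to bound the number of live nodes from above, and to find enough live nodes whose forward moves insert $\Omega(n)$ items.

**Upper bound**

Associate a stem $v$ with each live node $y$. If $y$ fixes the whole prefix, truncate it; otherwise extend it by the reference choice. In both cases,

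$$L-d(X)=L_\lambda(v)\ge u(y),$$

and $u(y)$ exceeds the incumbent value at $y$. Thus $d(X)\le\Delta+\Gamma$.

We check that $v$ is admissible. Inequality (3) is immediate at positions beyond $y$. Let $j$ be a zero position of $y$ in the prefix, preceded by at most $M$ deviations. Extend $(v_1,\dots,v_{j-1},1)$ to a stem by the reference choice. The solutions below this stem precede $y$. By (2), the incumbent at $y$ is at least $L-\kappa_j-\Gamma$, which gives (3). By Lemma 7, at most $(1+n\Delta)n^{o(1)}$ stems occur.

Each stem is associated with at most $n$ live nodes within the prefix. Consider a deeper live node $y$ below $v$, and put $\mu=\mu(v)$. By Lemma 3, $|\mu-\lambda|=O(M/n)$.

By Lemma 7, $v$ omits an item of the last block whose cost is at most $\ell^{1.5}/n$. Let $v'$ be obtained by inserting this item. Then

$$h_\mu(v')=O(D),\qquad L_\mu(v')\ge L_\mu(v)-O(\ell^{1.5}/n).$$

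The solutions below $v'$ precede $y$, so Lemma 5 gives

$$L_\mu(y)\ge u(y)>z(v')\ge L_\mu(v)-(1+5\varepsilon)g.$$

The node $y$ is determined by $v$, its depth, and its deviations at $\mu$ after the prefix. These deviations cost at most $(1+5\varepsilon)g$. By Lemma 4(a), the total number of live nodes is at most

$$(1+n\Delta)\,n^{1+\beta\sqrt{1+5\varepsilon}+o(1)}.$$

**Lower bound**

We first construct many subproblems that the algorithm must solve essentially from scratch. Choose $j_0$ with $ne^{-\sqrt\ell}\le n_{j_0}<2ne^{-\sqrt\ell}$, and put $\tau=\ell/n_{j_0}=n^{-1+o(1)}$. Note that $\tau\gg\Gamma$.

For an allowance $\alpha\in[0,\Delta_0]$, define a node $y^\alpha$ by scanning blocks $0,\dots,j_0$. Insert every positive item. Insert a negative item if its cost is at most the remaining allowance, and deduct that cost.

At every zero position of $y^\alpha$ we have $\kappa_j>\alpha$. So the extension of $y^\alpha$ by the reference choice is an admissible stem. By Lemma 7, $y^\alpha$ has at most $M$ deviations and is central. It also omits a negative item of cost at most $\tau$, so its deviations have total cost in $(\alpha-\tau,\alpha]$. The allowances $0,\tau,2\tau,\dots$ therefore give distinct nodes.

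Call $\alpha$ *good* if $\kappa_j>\alpha+2\Gamma$ at every zero position of $y^\alpha$. Fix the multiplier and condition on the keys. By Lemma 1(b), each scanned item violates this condition with probability $O(\Gamma)$, given its predecessors. Thus a fixed $\alpha$ fails to be good with probability $O(\Gamma n_{j_0})=e^{-\Omega(\sqrt\ell)}$.

We apply Markov's inequality, with Lemma 2 for goodness and Lemma 6 for hardness. W.h.p., the root is hard, and for each of the $O(\ell)$ integers $i\ge0$ with $2^i\tau\le\Delta_0$, at least half of the allowances $0,\tau,\dots,(2^i-1)\tau$ are good and give hard nodes.

If $\Delta\le2\tau$, select only the root. Otherwise take the largest $i$ with $2^i\tau\le\Delta$, and select the corresponding hard nodes with good allowances. In either case we have selected at least $(1+n\Delta)n^{-o(1)}$ nodes.

Let $y$ be selected, and put $\mu=\mu(y)$. We claim that, on the path to $y$ and throughout its subtree, the incumbent value is at most

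$$L_\mu(y)-(1-\varepsilon)g.\tag{5}$$

For the root and for solutions below $y$, this follows from hardness. If $y=y^\alpha$, then $z_0\le L-\Delta\le L-\alpha-2\Gamma$. By goodness, every solution preceding $y$ also has value at most $L-\alpha-2\Gamma$. Lemma 3 gives $L_\mu(y)\ge u(y)\ge L-\alpha-O(M^2/n)$, and the claim follows.

Take a set $S$ from Lemma 4(b) at $\mu$, with $\gamma=1-5\varepsilon$. Its cost is at most $(1-2\varepsilon)g$. Extend $y$ by the reference choice at $\mu$, reversed on $S$, and stop at any negative item with key in $I_2$. The resulting node $y'$ ends in zero and has $h_\mu(y')=O(H)$.

The node $y'$ and all its ancestors are central. Indeed, $y$ has at most $M$ deviations, $|S|=O(\ell)$, and by (R1) the reference choices at $\lambda$ and $\mu$ differ on $O(M)$ items. For $y''$ equal to $y'$ or any ancestor, Lemma 3 gives

$$u_0(y'')\ge u(y')-O(D/n)\ge L_\mu(y)-(1-2\varepsilon)g-O(H^2/n).$$

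This exceeds (5), since $H^2/n=o(g)$. Hence $y'$ is reached and is live.

By (R1), $\Omega(n)$ positive pool items remain at $y'$, so the residual capacity is $\Omega(n)$. The forward move from $y'$ therefore inserts $\Omega(n)$ items. Counting the selected nodes, the sets $S$ and the $\Omega(n)$ stopping positions, we obtain at least

$$(1+n\Delta)\,n^{1+\beta\sqrt{1-5\varepsilon}-o(1)}$$

such forward moves. Choosing $\varepsilon$ small in terms of $\delta$ completes the proof. ∎

## 5 The heuristic and the easy cases

**Heuristic procedure**

The repeated LP steps in the heuristic of [12] compute the greedy solution, which scans the items in order of ratio and packs each one that fits in full. The procedure then releases one packed item and refills the available capacity.

We use only two of its properties. Its value is at least the greedy value, and it keeps all greedy items except possibly one. The first property gives $\Delta\le1$, so we deduce the following from Theorem 1.

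**Corollary 1** *In the four classes of Theorem 1, the algorithm with its own heuristic makes at most $n^{4+o(1)}$ backtracks w.h.p.*

In class $U$ we can determine the exponent. An error of order $n^{-1/2}$ is also known for the greedy algorithm on the random 0-1 knapsack problem; see Calvin and Leung [4].

**Theorem 2** *In class $U$, the heuristic has error $n^{-1/2+o(1)}$ w.h.p. Consequently, the algorithm makes $n^{3+o(1)}$ backtracks w.h.p.*

*Proof.* Write $(a,m)=(w(1-t),wt)$, so that the area element is $w\,dw\,dt$ and $q=ct$. Given $q$, the density of $w$ is proportional to $w$ on $[0,1]$, and is at most the same multiple of $w$ on $[1,2]$. It is therefore at least $w/2$ on $[0,1]$ and at most $2w$ everywhere.

Condition on $b$, on all ratios, and on the weights up to and including the critical item $r$ in ratio order. W.h.p., $\Omega(n)$ items remain, and their weights are independent. Let $R_j$ be the residual capacity of the greedy algorithm after $j$ of these items, so that $R_0\le2$.

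The next weight lies in $[R_j/4,R_j/2]$ with probability at least $R_j^2/C$. By Jensen's inequality,

$$\mathbb ER_{j+1}^2\le\mathbb ER_j^2-(\mathbb ER_j^2)^2/C,$$

and hence $\mathbb ER_j=O(j^{-1/2})$.

The residual falls from $R_j\ge x$ to below $x$ with probability at most $2R_jx$. Moreover, w.h.p. only $O(\ell\sqrt n)$ items can be critical as $b$ varies, so unconditionally $\Pr(R_0<x)\le o(1)+O(\ell x)$. Summing over the steps gives

$$\Pr(R_j<x)\le o(1)+O(\ell x+x\sqrt j).$$

Together with Markov's inequality, this shows that for each fixed $\gamma\in(0,1)$ and $j=\lfloor n^\gamma\rfloor$, w.h.p.

$$j^{-1/2}/\ell\le R_j\le\ell j^{-1/2}.\tag{6}$$

Let $e_j$ be the amount by which the ratio of the $j$th remaining item falls below $q_r$. The density of $q$ is bounded above and below near $\lambda_0$. So w.h.p. $e_j=O((j+\ell)/n)$ for all $j$, and $e_j=\Omega(j/n)$ for $\sqrt n\le j\le n/C$.

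By (1) with $\mu=q_r$, the greedy value falls short of the LP value by

$$q_rR_{\rm final}+\sum_je_j(R_{j-1}-R_j).$$

Summation by parts bounds its conditional expectation by $O(n^{-1/2})$. Thus $\Delta\le\ell n^{-1/2}$ w.h.p.

For the lower bound, fix a small $\delta>0$ and put $j_i=\lfloor n^{1-(4-i)\delta}\rfloor$ for $i=1,2,3$. By (6), for $i=1,2$, the greedy algorithm packs weight at least $j_i^{-1/2}/(2\ell)$ during steps $(j_i,j_{i+1}]$. The items packed in each of these two ranges therefore cost $\Omega(\sqrt{j_1}/(n\ell))$.

The heuristic leaves at least one range intact. By (1), its value is below the LP value by at least this cost. The optimum is within $\Gamma+O(D/n)$ of the LP value, by (2) and Lemma 3. Hence $\Delta\ge n^{-1/2-2\delta}$ w.h.p. The last assertion now follows from Theorem 1, which holds simultaneously for all $\Delta$. ∎

**Special cases**

When two parameters are constant, packing in order of ratio, with the last item partial if its setup fits, is optimal ([12], Lemma 1 and Theorem 3). The branch and bound algorithm nevertheless has great difficulty in proving optimality.

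**Theorem 3** *Let two of $a,c,m$ be constants in $(0,1]$, and let the third be uniform on $[0,1]$. Let $b$ be as in Section 2, for any $\theta\in(0,\mathbb Ew)$. W.h.p., the algorithm makes at least $\exp(\sqrt n/\ln^3n)$ forward moves, even if the initial incumbent is optimal.*

*Proof.* The ratio is a smooth, strictly monotone function of the random parameter. W.h.p., every item that can be critical as $b$ varies has all parameters bounded away from zero.

Let $r$ be the critical item, let $R$ be the capacity left for it, and let $u$ be the root LP value. Since the ranking is optimal,

$$u-z^*=q_rR-c_r(R-a_r)^+=\min\{q_rR,\ (c_r-q_r)(w_r-R)\}.$$

Only $O(\sqrt n)$ cumulative weights lie in the range of $b$. So w.h.p. $b$ is at distance at least $1/\ell$ from all of them, and $u-z^*=\Omega(1/\ell)$.

Let $k$ be the largest even integer not exceeding $\sqrt n/\ell^2$. Let $W$ consist of the $k$ items ranked just before $r$ and the $k$ items starting with $r$. W.h.p., their weights and ratios differ by $O(k/n)$. Let $W^+$ contain the items ranked before $W$. The capacity left by $W^+$ lies between $kw_r-o(1)$ and $(k+1)w_r+o(1)$.

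Consider the nodes that end at the $(k/2)$th member of $W$ in branching order. Outside $W$, let them pack exactly the items of $W^+$ that they fix, and let their choices in $W$ be arbitrary.

At such a node or any ancestor, the fixed members of $W$ weigh at most $kw_r/2+o(1)$, while at least $3k/2$ members remain free. The LP therefore packs all of $W^+$ and fills the remaining capacity from $W$, even after its critical item is deleted. It follows that

$$u_0\ge u-O(k^2/n)=u-O(\ell^{-4})>z^*.$$

None of these nodes is fathomed, and the $2^{k/2-1}$ that end in zero are live. ∎

## 6 Concluding remarks

We have determined, up to a factor $n^{o(1)}$, what the initial incumbent is worth to the algorithm of [12] on four classes of random instances. In the uncorrelated class, an error of order one leads to $n^{7/2+o(1)}$ backtracks, the heuristic of [12] to $n^{3+o(1)}$, and an optimal incumbent to $n^{5/2+o(1)}$. Reducing the error below $1/n$ brings no further polynomial gain.

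The setups themselves affect the exponent. When both $a$ and $c$ vary, some item has a very small setup and a contribution just above the critical ratio. This item absorbs overflow cheaply, and $\beta$ falls from $1$ to $1/2$.

Our results are asymptotic, hold with high probability, and concern real data. They do not predict the counts in [12] for small instances with integer data. The three correlated test classes of that paper, and class $E_m$ at larger capacities, remain open.
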